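# A FREDHOLM PRINCIPLE FOR IMPLICIT MULTIFUNCTIONS WITH LOWER SEMICONTINUOUS POTENTIALS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a subdifferential defined by topological descent is attached to every lower semicontinuous function on $\mathbb R^n$, and its limiting coderivative is shown to be contained in its strict graphical derivative. No prox-regularity is assumed. This subdifferential is the usual one for convex functions and for Clarke regular Lipschitz functions. For general Lipschitz functions, the inclusion fails for both the limiting and the Clarke subdifferentials. For possibly underdetermined generalized equations formed by the new subdifferential and a $C^1$ map, Lipschitz injectivity of the transposed system is shown to give an error bound and an exact formula for the contingent derivative of the solution map. Moreover, in vector optimization with $C^2$ semialgebraic objectives and a fixed closed semialgebraic feasible set, this injectivity holds at every critical pair with nonzero weight after almost every linear perturbation of the objectives.

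2020 *Mathematics Subject Classification.* 49J52, 49J53, 49K40, 90C29, 90C31.

*Key words and phrases.* implicit multifunction, contingent derivative, coderivative, strict graphical derivative, parametric vector optimization problem.

## 1. Introduction

A basic aim of sensitivity analysis is to compute the derivative of a solution map from the data of the problem. There is a large literature on this question for scalar optimization (see [5]), for generalized equations (see [8, 15, 18]) and for vector optimization (see [3, 19, 25]). It is particularly delicate when the solutions are not isolated.

In this paper, we study the implicit multifunction

$$S(u)=\{(x,\lambda)\in\mathbb R^n\times\mathbb R^k\mid 0\in f(x,\lambda,u)+Q(x,u)\},\quad u\in\mathbb R^m, \tag{1}$$

where $f$ is a $C^1$ map with values in $\mathbb R^n$ and $Q(\cdot,u)$ is a subdifferential of a lower semicontinuous function $g(\cdot,u)$. Constraints on $x$ enter through infinite values of $g$. If $k>0$, the system is underdetermined, as are the optimality conditions of a vector optimization problem. Let $\hat z=(\hat x,\hat\lambda)\in S(\hat u)$ and $\hat v=-f(\hat z,\hat u)$. Levy's estimate [18] for the contingent derivative reads

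$$DS(\hat u,\hat z)(w)\subset\{(\xi,\mu)\mid 0\in f'(\hat z,\hat u)(\xi,\mu,w)+DQ(\hat x,\hat u,\hat v)(\xi,w)\}. \tag{2}$$

The opposite inclusion is an existence statement. It is usually derived from a hypothesis of surjectivity type, such as subinvertibility [15], an error bound [1] or a coderivative condition [17, 21].

Li and Li [19] used injectivity instead. For a system $0\in F(x,u)+Q(x,u)$, $x\in X(u)$, with a semi-differentiable feasible map $X$, they assumed that

$$\|F(x,u)-F(x',u)\|\ge L\|x-x'\|,\quad\forall x,x'\in X(u), \tag{3}$$

and obtained an exact formula. However, their formula contains the derivative of the image of the unknown solution map in place of $DQ$. Moreover, for continuous $F$, condition (3) cannot hold if $X(u)$ has interior points and $F$ has fewer than $n$ components.

This raises the question whether injectivity can make (2) itself an equality. In linear algebra, a system is surjective if its transpose is injective, and a Hessian is its own transpose. For multifunctions, the transpose is replaced by the coderivative $D^*$, which is built from normals to the graph. Injectivity is measured by the strict graphical derivative $D_*$, which is built from chords of the graph. Thus one needs a form of the symmetry of Hessians which produces chords from normals.

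Our main result (Theorem 3.1) provides it. We introduce a subdifferential $\partial_\sharp g$ and prove that

$$D^*(\partial_\sharp g)(x,v)(\xi)\subset D_*(\partial_\sharp g)(x,v)(\xi) \tag{4}$$

for every lower semicontinuous $g$ on $\mathbb R^n$, every $v\in\partial_\sharp g(x)$ and every $\xi$. For convex functions, Clarke regular Lipschitz functions and their sums, $\partial_\sharp g$ is the usual subdifferential. For general Lipschitz functions, it lies between the limiting and the Clarke subdifferentials, neither of which satisfies (4) in general.

From (4) we deduce that (2) is an equality for $Q=\partial_\sharp g$ whenever the transposed system is Lipschitz injective, uniformly in $u$ (Theorem 3.4). No continuity of $g$ in $u$ is required. For vector optimization with $C^2$ objectives, the hypothesis is a weakening of (3). For semialgebraic data with a fixed feasible set, it holds at all critical pairs with nonzero weight after a generic linear perturbation, for any numbers of variables and objectives (Theorem 4.3).

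The closest earlier results known to us are the following. Kummer [16] characterized Lipschitz invertibility of Lipschitz maps from $\mathbb R^n$ to $\mathbb R^n$ by $D_*$. For general multifunctions, his condition has to be supplemented by an existence or coderivative hypothesis (see [8, Theorem 4D.1] and [11, Theorem 2.7]). If $\nabla g$ is Lipschitz, the two sides of (4) have the same convex hull (see [23, Theorem 13.52]). Rockafellar and Zagrodny [24] proved the different inclusion $D\partial g\subset D^*\partial g$ for prox-regular, subdifferentially continuous and twice epi-differentiable functions.

Inclusion (4) is also related in spirit to the involutivity theorem of Kashiwara and Schapira [14, Theorem 6.5.4]. Vichery [27] used their theory to define a homological subdifferential, and Guillermou and Viterbo [12] strengthened their theorem. The involutivity theorem concerns hyperplanes containing the whole paratingent cone, whereas (4) concerns all normals, including one-sided ones. Our proof uses no topology beyond Brouwer's fixed point theorem.

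Section 2 contains the definitions and the calculus of $\partial_\sharp$. In Section 3, we prove (4), derive the formula for $DS$ and test the hypotheses by examples. Section 4 deals with parametric vector optimization problems.

## 2. Mathematical preliminaries

Throughout, $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and $g_v:=g-\langle v,\cdot\rangle$. We write $\partial g$ for the limiting subdifferential, $\partial_C$ for the Clarke subdifferential, $I_X$ for the indicator function of a set $X$, and $\mathbb B$ for the closed Euclidean unit ball.

**Definition 1** ([2, 23]). Let $x\in C\subset\mathbb R^d$. The contingent, adjacent and paratingent cones are

$$T(C,x)=\limsup_{t\downarrow0}\frac{C-x}{t},\qquad T^\flat(C,x)=\liminf_{t\downarrow0}\frac{C-x}{t},\qquad T^P(C,x)=\limsup_{t\downarrow0,\ C\ni x'\to x}\frac{C-x'}{t}.$$

A vector $v$ is a regular normal to $C$ at $x$ if $\langle v,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in C$. The limiting normal cone $N(C,x)$ consists of the limits of regular normals at points tending to $x$.

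**Definition 2** ([23]). Let $Q$ be a multifunction and $v\in Q(x)$. The contingent derivative $DQ(x,v)$ and the strict graphical derivative $D_*Q(x,v)$ have the graphs $T(\operatorname{gph}Q,(x,v))$ and $T^P(\operatorname{gph}Q,(x,v))$, respectively. The coderivative is

$$D^*Q(x,v)(\xi)=\{\eta\mid(\eta,-\xi)\in N(\operatorname{gph}Q,(x,v))\}.$$

$Q$ is proto-differentiable at $(x,v)$ if the contingent and adjacent cones to its graph coincide there. It has the Aubin property at $(x,v)$ if, for some $c>0$, $d(v',Q(x''))\le c\|x'-x''\|$ for all $(x',v')\in\operatorname{gph}Q$ near $(x,v)$ and all $x''$ near $x$.

*Remark 2.1.* The cone $T^P(C,x)$ is symmetric, and $x\mapsto T^P(C,x)$ has a closed graph relative to $C$. Paratingent cones commute with injective linear maps.

**Definition 3.** $H:\mathbb R^d\rightrightarrows\mathbb R^n$ is called a *Brouwer multifunction* if

$$H(y)=\{h(y,\theta)\mid\theta\in\Theta,\ \Phi(y,\theta)=\theta\},$$

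where $\Theta$ is a nonempty compact convex subset of a Euclidean space, and $h:\mathbb R^d\times\Theta\to\mathbb R^n$ and $\Phi:\mathbb R^d\times\Theta\to\Theta$ are continuous.

Such objects occur in Dold's parametrized fixed point theory [7] and, under the name of pseudogates, in [10].

**Lemma 2.1.** (i) *Brouwer multifunctions have nonempty values.*

(ii) *Continuous maps are Brouwer multifunctions, and so are products $y\mapsto H_1(y)\times H_2(y)$ and compositions of Brouwer multifunctions.*

(iii) *Let $H(y,c)$ be a Brouwer multifunction of $(y,c)\in\mathbb R^d\times\mathbb R^l$, let $C\subset\mathbb R^l$ be nonempty, compact and convex, and let $\psi(y,c,z)\in\mathbb R^l$ be continuous. Then*

$$y\mapsto\{z\mid\exists c\in C:\ z\in H(y,c),\ c\text{ maximizes }\langle\psi(y,c,z),\cdot\rangle\text{ on }C\}$$

*is a Brouwer multifunction.*

*Proof.* Part (i) is Brouwer's theorem. For (ii), take $\Theta$ to be a point for a continuous map, and otherwise impose both fixed point equations on $\Theta_1\times\Theta_2$. For (iii), use $\Theta\times C$ and add the equation $c=\operatorname{proj}_C\big(c+\psi(y,c,h(y,c,\theta))\big)$. □

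**Definition 4.** The *topological subdifferential* $\partial_\sharp g(x)$ is defined through its complement. We have $v\notin\partial_\sharp g(x)$ if and only if there exists $\sigma>0$ with the following property: for every $\kappa>0$ there is a Brouwer multifunction $H:\mathbb R^n\times\mathbb R\rightrightarrows\mathbb R^n$ such that

$$\|z-y\|\le t\quad\text{and}\quad g_v(z)\le g_v(y)-\sigma t+\kappa \tag{5}$$

whenever $y\in\operatorname{dom}g$, $\|y-x\|\le\sigma$, $0\le t\le\sigma$ and $z\in H(y,t)$.

*Remark 2.2.* The definition is modelled on the weak slope of Degiovanni and Marzocchi [6], where $H$ is a continuous map and $\kappa=0$. By projecting $z$ onto $y+|t|\mathbb B$, we may and do assume that $\|z-y\|\le t$ holds for all $y$ and all $t\ge0$. In particular, $H(y,0)=\{y\}$. By Tietze's theorem, a single-valued continuous $H$ need only be given on a closed set containing the relevant pairs $(y,t)$.

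**Proposition 2.2.** (i) *The graph of $\partial_\sharp g$ is closed. If $\phi$ is $C^1$, then $\partial_\sharp(g+\phi)=\partial_\sharp g+\nabla\phi$. If $\tilde g(x,s):=g(x)$ on $\mathbb R^n\times\mathbb R$, then $\partial_\sharp\tilde g(x,s)=\partial_\sharp g(x)\times\{0\}$.*

(ii) *$\partial g\subset\partial_\sharp g$. If $g$ is finite and continuous, then also $-\partial(-g)\subset\partial_\sharp g$.*

(iii) *If $g=\phi+h$, where $\phi$ is locally Lipschitz and $h$ is proper, lower semicontinuous and convex, then $\partial_\sharp g\subset\partial_C\phi+\partial h$. If $\phi$ is Clarke regular, then $\partial_\sharp g=\partial g$.*

(iv) *If $X$ is given by finitely many $C^1$ inequalities and the Mangasarian–Fromovitz condition holds at $x\in X$, then $\partial_\sharp I_X(x)=N(X,x)$.*

*Proof.* (i) If (5) holds at $(x,v)$ with the constant $\sigma$, then it holds with $\sigma/2$ at every $(x',v')$ with $\|x'-x\|,\|v'-v\|\le\sigma/2$. Hence the graph is closed. The sum rule follows in the same way, since $\phi-\langle\nabla\phi(x),\cdot\rangle$ is $\sigma/2$-Lipschitz near $x$.

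If $\alpha\ne0$, the map $(y,s,t)\mapsto(y,s+t\operatorname{sign}\alpha)$ shows that $(v,\alpha)\notin\partial_\sharp\tilde g(x,s)$. For $\alpha=0$, one passes from $g$ to $\tilde g$ by leaving $s$ unchanged, and from $\tilde g$ to $g$ by fixing the initial $s$ and projecting onto $\mathbb R^n$.

(ii) Since the graph is closed, it suffices to consider regular subgradients. Let $v\notin\partial_\sharp g(x)$, let $t>0$ be small and take $\kappa=\sigma t/2$. With $y=x$, (5) gives $z\in x+t\mathbb B$ such that $g_v(z)\le g_v(x)-\sigma t/2$. So $v$ is not a regular subgradient of $g$ at $x$.

If $g$ is finite, Lemma 2.1 gives $y$ and $z\in H(y,t)$ such that $y$ maximizes $\langle x-z,\cdot\rangle$ on $x+t\mathbb B$. Then $z=x$, since otherwise $\|y-z\|=t+\|x-z\|>t$. Thus $g_v(y)\ge g_v(x)+\sigma t/2$, and $-v$ is not a regular subgradient of $-g$ at $x$.

(iii) We may take $v=0$. Let $\phi^\circ$ denote Clarke's directional derivative. If $0\notin\partial_C\phi(x)+\partial h(x)$, then $x$ does not minimize the proper convex function $\phi^\circ(x;\cdot-x)+h$. By lower semicontinuity, there exist $q\in\operatorname{dom}h$ and $\varepsilon>0$ such that

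$$\phi^\circ(x;q-x)+h(q)+2\varepsilon\le h(y)\quad\text{for all $y$ near $x$}.$$

Hence $g(y+s(q-y))\le g(y)-\varepsilon s$ for $y$ near $x$ and small $s\ge0$. So $H(y,t)=y+t(q-y)/(\|q-x\|+1)$ satisfies (5) for small $\sigma$. If $\phi$ is regular, then $\partial_C\phi+\partial h\subset\partial g$, and (ii) gives equality.

(iv) If $v\notin N(X,x)$, there is a unit vector $d$ with $\langle v,d\rangle>0$ along which all active constraints have negative derivative. Take $H(y,t)=y+td$. The other inclusion follows from (ii). □

## 3. Sensitivity analysis of implicit multifunctions with lower semicontinuous potentials

In this section, we first establish (4). Then we apply it to (1) and discuss the hypotheses.

**Theorem 3.1.** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and $\hat v\in\partial_\sharp g(\hat x)$. Then*

$$D^*(\partial_\sharp g)(\hat x,\hat v)(\xi)\subset D_*(\partial_\sharp g)(\hat x,\hat v)(\xi),\quad\forall\xi\in\mathbb R^n.$$

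We need two lemmas. In their proofs, pairs are measured by the norm $|(x,v)|:=\max\{\|x\|,\|v\|\}$.

**Lemma 3.2.** *Let $C\subset\mathbb R^n\times\mathbb R^n$ be compact and disjoint from $\operatorname{gph}\partial_\sharp g$. Then there exists $c>0$ with the following property. For every $\kappa>0$ there is a Brouwer multifunction $J(y,v,s)$ such that $J(y,v,0)=\{y\}$ and*

$$g_v(z)\le g_v(y)+\kappa,\quad\forall y,v\in\mathbb R^n,\ s\in[0,1],\ z\in J(y,v,s).$$

*If, in addition, $s=1$ and $(y,v)\in C$, then $g_v(z)\le g_v(y)+\kappa-c$.*

*Proof.* We may assume that $C\neq\emptyset$. Cover $C$ by finitely many balls with centres $q_i\in C$ and radii $\sigma_i/6$, $i=1,\dots,\nu$, where $\sigma_i$ is given by Definition 4 at $q_i$. Let $H_i$ satisfy (5) at $q_i$ with the error $\kappa/\nu$. Put $\sigma=\min_i\sigma_i$ and $t_0=\sigma/(6\nu)$. Choose continuous functions $\chi_i:\mathbb R^{2n}\to[0,t_0]$ which equal $t_0$ within distance $\sigma_i/3$ of $q_i$ and vanish beyond distance $\sigma_i/2$.

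Let $J(y,v,s)$ be the set of end points $y_\nu$ of the chains

$$y_0=y,\qquad y_i\in H_i(y_{i-1},t_i),\qquad t_i=s\chi_i(y_{i-1},v).$$

This is a Brouwer multifunction by Lemma 2.1. If $t_i=0$, then $y_i=y_{i-1}$. Otherwise $|(y_{i-1},v)-q_i|\le\sigma_i/2$, and (5) gives

$$g_v(y_i)\le g_v(y_{i-1})-\sigma_it_i/2+\kappa/\nu.$$

Summation proves the first inequality. If $s=1$ and $(y,v)$ lies in the $i$th ball, then $\|y_{i-1}-y\|\le\nu t_0\le\sigma_i/6$, so that $t_i=t_0$. Thus we can take $c=\sigma t_0/2$, which does not depend on $\kappa$. □

The next lemma is the main step. In its proof, a linear perturbation of $g$ is moved slowly into a region where there are no stationary points and then back, while a point descends continually. If the required chords do not exist, the path of perturbations can be chosen so that the round trip costs almost nothing, and a descent for $g$ itself results. The choices depend on the whole trajectory, and Lemma 2.1(iii) allows us to make them simultaneously.

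**Lemma 3.3.** *Let $\Gamma=\operatorname{gph}\partial_\sharp g$ contain $(0,0)$, and let $e$ be a unit vector such that $\langle e,v\rangle\ge-o(|(x,v)|)$ for $(x,v)\in\Gamma$. Then $(e,0)\in T^P(\Gamma,(0,0))$.*

*Proof.* Suppose not. We shall show that $0\notin\partial_\sharp g(0)$.

*Step 1: constants.* Let $\Pi$ be the orthogonal projection onto $e^\perp$. Since neither $(e,0)$ nor $(-e,0)$ is paratingent, there exist $\ell\ge1$ and $R>0$ such that

$$\|x-x'\|\le\ell\big(\|\Pi(x-x')\|+\|v-v'\|\big) \tag{6}$$

for all $(x,v),(x',v')\in\Gamma$ of norm at most $2R$. Put $\delta=R/(80\ell)$. Decreasing $R$ while keeping $\ell$ fixed, we may also assume that

$$\langle e,v\rangle\ge-\delta/4 \tag{7}$$

for all such points. The numbers $\ell$, $R$ and $\delta$ are now fixed. Let

$$V=\{-\delta e+\zeta\mid\zeta\perp e,\ \|\zeta\|\le2\ell\delta\}.$$

For $a\in\delta\mathbb B$ and $p\in V$ we have $\|p\|\le3\ell\delta$ and $\|p-a\|\le4\ell\delta$. Moreover,

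$$\max_{p\in V}\langle p-a,d\rangle\ge2\delta\big(\ell\|\Pi d\|-\|d\|\big),\quad\forall d\in\mathbb R^n. \tag{8}$$

Take any $\gamma\in(0,\delta/8]$ and set

$$\rho_0=40\ell\gamma,\qquad\beta=20\ell\delta\gamma=\delta\rho_0/2,$$

$$C=\{(x,v)\mid|(x,v)|\le R,\ d((x,v),\Gamma)\ge\gamma\}.$$

Let $c$ be given by Lemma 3.2 for $C$. Choose an integer $N$ such that

$$\gamma N\ge4\ell\delta,\qquad cN\ge4\ell\delta R,\qquad cN\ge8\delta\rho_0. \tag{9}$$

Finally, take $J$ from Lemma 3.2 with $\kappa=2\ell\delta\gamma/(2N+1)$.

*Step 2: the trajectories.* Consider the parameters

$$a\in\delta\mathbb B,\qquad p_1,\dots,p_N\in V,\qquad\theta_0,\dots,\theta_{2N}\in\gamma\mathbb B,\qquad\tau\in[0,2].$$

Put $\tau_1=\min\{\tau,1\}$ and $\tau_2=\max\{\tau-1,0\}$. Starting from $x_0=y$, define, for $j=0,\dots,2N$,

$$w_j=a+\frac{\tau_2}{N}\sum_{i=1}^{\min\{j,\,2N-j\}}(p_i-a),\qquad v_j=w_j+\theta_j,\qquad x_{j+1}\in J(x_j,v_j,\tau_1).$$

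Write $z=x_{2N+1}$, $d_i=x_i-x_{2N+1-i}$ for $i=1,\dots,N$, and

$$E=\delta\|z-y\|+\gamma\sum_{j=0}^{2N}\|x_{j+1}-x_j\|.$$

Given $y$ and $\rho$, we impose the following conditions:

(a) $a$ maximizes $\langle y-z,\cdot\rangle$ on $\delta\mathbb B$;

(b) each $\theta_j$ maximizes $\langle x_j-x_{j+1},\cdot\rangle$ on $\gamma\mathbb B$;

(c) each $p_i$ maximizes $\langle d_i,\cdot\rangle$ on $V$;

(d) $\tau$ maximizes $s\mapsto(\delta\rho-E)s$ on $[0,2]$.

Let $H_0(y,\rho)$ be the set of end points $z$ of the trajectories satisfying (a)–(d). By Lemma 2.1(ii), the whole trajectory is a Brouwer multifunction of $y$ and the parameters. By Lemma 2.1(iii), $H_0$ is a Brouwer multifunction.

*Step 3: the estimate.* We claim that, for $\|y\|\le R/2$, $0\le\rho\le\rho_0$ and $z\in H_0(y,\rho)$,

$$\|z-y\|\le\rho\quad\text{and}\quad g(z)\le g(y)-\delta\rho+\beta. \tag{10}$$

If $E>\delta\rho$, then (d) gives $\tau=0$. Then all $x_j$ equal $y$ and $E=0$, which is absurd. Hence $E\le\delta\rho$. This proves the first inequality in (10). It also shows that the trajectory has length at most $\delta\rho_0/\gamma=R/2$. Since $w_j$ is a convex combination of $a$ and the $p_i$, we obtain

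$$|(x_j,v_j)|\le R\quad\text{and}\quad\|d_i\|\le R/2.$$

For the second inequality, we may assume that $g(y)<+\infty$. Call $j\in\{1,\dots,2N\}$ *bad* if $(x_j,v_j)\in C$. Let $b$ be the number of bad indices if $\tau\ge1$, and let $b=0$ if $\tau<1$. Adding the inequalities of Lemma 3.2, we get

$$g(z)-g(y)\le\sum_{j=0}^{2N}\langle v_j,x_{j+1}-x_j\rangle+2\ell\delta\gamma-cb.$$

The term $p_i-a$ occurs in $w_j$ exactly when $i\le j\le2N-i$. Therefore, by (a) and (b),

$$g(z)-g(y)\le-E-\frac{\tau_2}{N}\sum_{i=1}^N\langle p_i-a,d_i\rangle+2\ell\delta\gamma-cb. \tag{11}$$

The sum in (11) contributes only if $\tau>1$. Suppose that neither $i$ nor $2N+1-i$ is bad. Since $w_{2N+1-i}=w_{i-1}$, (9) gives $\|v_i-v_{2N+1-i}\|\le3\gamma$. Both corresponding pairs lie within $\gamma$ of points of $\Gamma$ of norm at most $2R$. Applying (6) to these points, we obtain

$$\|d_i\|\le2\gamma+\ell(\|\Pi d_i\|+7\gamma)\le\ell\|\Pi d_i\|+9\ell\gamma.$$

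By (c) and (8), it follows that $-\langle p_i-a,d_i\rangle\le18\ell\delta\gamma$.

The pairs $\{i,2N+1-i\}$ are disjoint, so at most $b$ values of $i$ remain when $\tau>1$. For each of them, $-\langle p_i-a,d_i\rangle\le2\ell\delta R\le cN/2$. Thus, for every value of $\tau$, (11) yields

$$g(z)-g(y)\le-E+\beta-cb/2. \tag{12}$$

If $E=\delta\rho$, this proves (10). If $E<\delta\rho$, then $\tau=2$ by (d). For $3N/4\le j\le N$ we then have

$$\langle e,v_j\rangle\le\delta(1-2j/N)+\gamma\le-\delta/2+\gamma\le-\delta/4-\gamma.$$

By (7), all these indices are bad. Hence $b\ge N/4$, and $cb/2\ge\delta\rho_0$ by (9). Again (12) proves (10).

*Step 4: iteration.* Choose an integer $r$ with $r\rho_0\ge R/4$. Let $H(y,t)$ be obtained by applying $H_0$ successively with

$$\rho=t_l:=\min\{\rho_0,\max\{t-(l-1)\rho_0,0\}\},\quad l=1,\dots,r.$$

Then $H$ is a Brouwer multifunction. Let $\|y\|\le R/4$ and $0\le t\le R/4$. Then $\sum_lt_l=t$, and (10) applies at every step. A step with $t_l=\rho_0$ decreases $g$ by at least $\delta t_l/2$. A step with $t_l=0$ does not move the point. There is at most one other step. Consequently,

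$$\|z-y\|\le t\quad\text{and}\quad g(z)\le g(y)-\delta t/2+\beta,\quad\forall z\in H(y,t).$$

The number $\beta=20\ell\delta\gamma$ can be made arbitrarily small, while $\delta$ and $R$ stay fixed. So Definition 4 is satisfied with $\sigma=\delta/2$. This contradicts $(0,0)\in\Gamma$. □

*Proof of Theorem 3.1.* Let $\Gamma=\operatorname{gph}\partial_\sharp g$. By Remark 2.1, it suffices to prove that $(\xi,\eta)\in T^P(\Gamma,(\hat x,\hat v))$ whenever $(\eta,-\xi)$ is a regular normal to $\Gamma$ at $(\hat x,\hat v)$. After a translation and the subtraction of a linear function, we may assume that $(\hat x,\hat v)=(0,0)$. Define

$$G(x,s)=g(x)-s\langle\eta,x\rangle+\tfrac12\langle\eta,\xi\rangle s^2,\quad(x,s)\in\mathbb R^n\times\mathbb R.$$

By Proposition 2.2(i), $\operatorname{gph}\partial_\sharp G$ is the image of $\Gamma\times\mathbb R$ under the injective linear map

$$\Psi(x,v,s)=\big((x,s),\ (v-s\eta,\ s\langle\eta,\xi\rangle-\langle\eta,x\rangle)\big).$$

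The inner product of $(\xi,1)$ with the second component of $\Psi(x,v,s)$ equals $\langle\xi,v\rangle-\langle\eta,x\rangle$. This is at least $-o(|(x,v)|)$ for $(x,v)\in\Gamma$. Lemma 3.3, applied to $G$, shows that $((\xi,1),0)$ is paratingent to $\Psi(\Gamma\times\mathbb R)$ at the origin.

Since $((\xi,1),0)=\Psi(\xi,\eta,1)$, the vector $(\xi,\eta,1)$ is paratingent to $\Gamma\times\mathbb R$. Hence $(\xi,\eta)\in T^P(\Gamma,(0,0))$. □

We now return to the implicit multifunction (1).

**Theorem 3.4.** *Let $S$ be defined by* (1)*, where $f$ is $C^1$, each $g(\cdot,u)$ is lower semicontinuous and $Q(\cdot,u)=\partial_\sharp g(\cdot,u)$. Let $\hat z=(\hat x,\hat\lambda)\in S(\hat u)$, $\hat v=-f(\hat z,\hat u)$, $A=\nabla_xf(\hat z,\hat u)$ and $B=\nabla_\lambda f(\hat z,\hat u)$. Suppose that there exist $L>0$ and an open neighborhood $O$ of $(\hat x,\hat u,\hat v)$ such that*

$$\big\|\big(A^T(x-x')+v-v',\ B^T(x-x')\big)\big\|\ge L\|x-x'\| \tag{13}$$

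*for all $(x,u,v),(x',u,v')\in O\cap\operatorname{gph}Q$. Then the following statements hold.*

(i) *For each $L'\in(0,L)$ and all $(z,u,v)=(x,\lambda,u,v)$ sufficiently near $(\hat z,\hat u,\hat v)$ with $v\in Q(x,u)$,*

$$d(z,S(u))\le\frac1{L'}\|f(z,u)+v\|. \tag{14}$$

(ii) *For every $w\in\mathbb R^m$,*

$$DS(\hat u,\hat z)(w)=\{(\xi,\mu)\mid0\in f'(\hat z,\hat u)(\xi,\mu,w)+DQ(\hat x,\hat u,\hat v)(\xi,w)\}. \tag{15}$$

*If $Q$ is proto-differentiable at $(\hat x,\hat u,\hat v)$, then $S$ is proto-differentiable at $(\hat u,\hat z)$.*

*Proof.* With Theorem 3.1 at hand, we can follow the usual arguments (see [1, 17]).

(i) Fix such a point $(z_0,u,v_0)$ and put $r=\|f(z_0,u)+v_0\|$. The function

$$(z,v)\mapsto\|f(z,u)+v\|+L'\|z-z_0\|$$

has compact sublevel sets. So it attains its minimum on the closed set $\{(x,\lambda,v)\mid v\in Q(x,u)\}$ at some $(z_1,v_1)=(x_1,\lambda_1,v_1)$. We have $\|z_1-z_0\|\le r/L'$ and $\|f(z_1,u)+v_1\|\le r$. Thus, if the initial point is close enough to the reference point,

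$$(x_1,u,v_1)\in O\quad\text{and}\quad\|\nabla_zf(z_1,u)-(A,B)\|<L-L'.$$

Suppose that $f(z_1,u)+v_1\ne0$, and let $e$ be the unit vector in this direction. By Fermat's rule and the limiting sum rule [23, Chapter 10], there exists $\eta\in D^*Q(\cdot,u)(x_1,v_1)(e)$ with

$$\|\nabla_zf(z_1,u)^Te+(\eta,0)\|\le L'.$$

Hence $\|(A^Te+\eta,B^Te)\|<L$. On the other hand, Theorem 3.1 shows that $(e,\eta)$ is paratingent to $\operatorname{gph}Q(\cdot,u)$ at $(x_1,v_1)$. Then (13) gives $\|(A^Te+\eta,B^Te)\|\ge L$, a contradiction. So $z_1\in S(u)$, and (14) holds.

(ii) The inclusion (2) follows by expanding $f$ along a sequence in $\operatorname{gph}S$. Conversely, let $(\xi,\mu)$ belong to the right side of (15), and put $\eta=-f'(\hat z,\hat u)(\xi,\mu,w)$. There exist $t_j\downarrow0$ and points

$$(x_j,u_j,v_j)=(\hat x,\hat u,\hat v)+t_j(\xi,w,\eta)+o(t_j)$$

in $\operatorname{gph}Q$. With $z_j=(x_j,\hat\lambda+t_j\mu)$, we have $f(z_j,u_j)+v_j=o(t_j)$. By (14), $d(z_j,S(u_j))=o(t_j)$. Hence $(\xi,\mu)\in DS(\hat u,\hat z)(w)$. If $Q$ is proto-differentiable, the sequence $t_j$ can be prescribed arbitrarily, which proves the last assertion. □

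The next two examples show that $\partial_\sharp$ can be replaced neither by the limiting nor by the Clarke subdifferential in Theorems 3.1 and 3.4.

**Example 3.1.** Let $n=m=1$, $k=0$, $g(x)=-|x|$, $Q=\partial g$ and $f(x,u)=1-x-u^2$. Take $(\hat x,\hat u,\hat v)=(0,0,-1)$. Near $(0,-1)$, the graph of $Q$ is $[0,+\infty)\times\{-1\}$. Thus

$$-1\in D^*Q(0,-1)(0),\qquad D_*Q(0,-1)(0)=\{0\}.$$

Condition (13) holds with $L=1$, but $S(u)=\emptyset$ for small $u\ne0$. So $DS(0,0)(1)=\emptyset$, whereas the right side of (15) contains $0$. In contrast, $\partial_\sharp g(0)=[-1,1]$ by Proposition 2.2, and with this subdifferential $x=0$ is a solution for all small $u$.

**Example 3.2.** Let $n=2$, $m=1$ and $k=0$. Let $g$ be the distance function to $\{x\mid x_1x_2\le0\}$, and let $Q=\partial_Cg$. Then $Q(0)=\{v\mid|v_1|+|v_2|\le1\}$, while $v_1v_2\ge0$ for all $v\in Q(x)$ with $x\ne0$.

Take $\hat x=0$ and $\hat v=(\frac12,-\frac12)$. Near $(0,\hat v)$, the graph of $Q$ is $\{0\}\times\{v\mid v_1-v_2\le1\}$. For $\xi=(-1,1)$, we have $0\in D^*Q(0,\hat v)(\xi)$ and $D_*Q(0,\hat v)(\xi)=\emptyset$. With $f(x,u)=-(1+u^2)\hat v$ and $\hat u=0$, condition (13) holds trivially. But $S(u)=\emptyset$ for $u\ne0$, and (15) fails.

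The third example shows that injectivity in (13) is not enough, even if the inverse is Hölder continuous with an exponent arbitrarily close to one. In this respect, the underdetermined case differs from Brouwer's invariance of domain.

**Example 3.3.** Let $n=2$, $k=m=1$, $\alpha>0$, $g(x)=x_2x_1|x_1|^\alpha$ and $f(x,\lambda,u)=(u^2,\lambda)$. Then $g$ is $C^1$ and

$$Q(x)=\big\{\big((1+\alpha)x_2|x_1|^\alpha,\ x_1|x_1|^\alpha\big)\big\}.$$

Take $\hat x=(0,1)$ and $\hat\lambda=\hat u=0$. Since $A=0$ and $B^T\xi=\xi_2$, the left side of (13) is locally at least $c\|x-x'\|^{1+\alpha}$ for some $c>0$. However, the equation $u^2+(1+\alpha)x_2|x_1|^\alpha=0$ has no solution near $\hat x$ if $u\ne0$. Hence (15) fails for $w=1$.

If $g$ does not depend on the parameter, the hypothesis takes a pointwise form.

**Corollary 3.5.** *In the setting of Theorem 3.4, let $g$ be independent of $u$. In place of* (13)*, assume that*

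$$0\in A^T\xi+D_*Q(\hat x,\hat v)(\xi),\quad B^T\xi=0\quad\Longrightarrow\quad\xi=0. \tag{16}$$

*Then $S$ has the Aubin property at $(\hat u,\hat z)$, and* (15) *holds.*

*Proof.* If (13) fails for every $L$ and $O$, we divide the violating chords by $\|x-x'\|$ and pass to a limit. This gives a unit vector $\xi$ violating (16). So Theorem 3.4 applies. For $z\in S(u)$ near the reference point, (14) at the parameter $u'$ with $v=-f(z,u)$ gives $d(z,S(u'))\le\|f(z,u')-f(z,u)\|/L'$. □

*Remark 3.1.* If $g$ is $C^2$, then (16) is the classical requirement that $(A+\nabla^2g(\hat x),B)$ have full row rank. In general, Theorem 3.1 shows that (16) implies Mordukhovich's criterion [21]. We do not claim the converse. Unlike a coderivative condition, (13) is inherited by subsets of the graph. It can therefore be checked on any upper estimate of $\partial_\sharp g$, such as $\partial_Cg$ for Lipschitz $g$.

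*Remark 3.2.* By [11, Theorem 2.7], a multifunction with closed graph is strongly metrically regular at a point if and only if both its strict graphical derivative and its coderivative have trivial kernels there. For $\partial_\sharp g$, Theorem 3.1 makes the second condition redundant.

## 4. Applications to parametric vector optimization problems

We now consider the problem

$$VOP(u)\qquad\min\nolimits_KF(x,u)\quad\text{s.t. }x\in X(u),$$

where $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ is $C^2$, each $X(u)$ is closed, and $K$ is a pointed closed convex cone with nonempty interior and dual cone $K^*$. In (1), take $k=p$ and

$$f(x,\lambda,u)=\nabla_xF(x,u)^T\lambda,\qquad Q(x,u)=\partial_\sharp I_{X(u)}(x).$$

We call the elements of $S(u)$ *critical pairs*. A weakly efficient point $x$ minimizes $\max_\lambda\langle\lambda,F(\cdot,u)-F(x,u)\rangle$ on $X(u)$, where $\lambda$ runs over a compact convex base of $K^*$. By Fermat's rule and Proposition 2.2(ii), $(x,\lambda)\in S(u)$ for some $\lambda\in K^*\setminus\{0\}$.

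For $\hat z=(\hat x,\hat\lambda)\in S(\hat u)$, put $\mathcal L=\langle\hat\lambda,F\rangle$. Then $A=\nabla^2_{xx}\mathcal L(\hat x,\hat u)$ is symmetric and $B^T=\nabla_xF(\hat x,\hat u)$. Since $F$ and $f$ are $C^1$, condition (13) is equivalent, up to a change of $L$ and of the neighborhood, to

$$\|F(x,u)-F(x',u)\|+\big\|\big(f(x,\lambda,u)+v\big)-\big(f(x',\lambda,u)+v'\big)\big\|\ge L\|x-x'\| \tag{17}$$

for all $\lambda$ near $\hat\lambda$ and all $(x,u,v),(x',u,v')\in\operatorname{gph}Q$ near $(\hat x,\hat u,\hat v)$. Condition (3) asks the objective values alone to separate feasible points. Condition (17) allows the residuals of the optimality condition to contribute as well. Theorem 3.4 gives the following result.

**Proposition 4.1.** *Suppose that* (17) *holds, which is the case if* (3) *holds for $u$ near $\hat u$. Then, for every $w\in\mathbb R^m$, $DS(\hat u,\hat z)(w)$ is the set of all $(\xi,\mu)$ such that*

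$$0\in\nabla^2_{xx}\mathcal L(\hat x,\hat u)\xi+\nabla^2_{xu}\mathcal L(\hat x,\hat u)w+\nabla_xF(\hat x,\hat u)^T\mu+DQ(\hat x,\hat u,\hat v)(\xi,w). \tag{18}$$

Next, we show that (17) is generic for semialgebraic problems. Besides standard semialgebraic geometry [4], we use two known facts.

(V) A closed semialgebraic set $X$ has a finite partition into semialgebraic analytic manifolds (strata) satisfying Verdier's condition [20, 26]. If $v$ is not normal at $x$ to the stratum through $x$, then near $x$ there is a bounded vector field $\zeta$ on $X$, tangent to the strata, such that $\langle v,\zeta\rangle=1$ and the local flow of $\zeta$ is continuous [26, Section 4].

(P) Finitely many bounded semialgebraic functions of $(s,t)\in I\times(0,1)$, where $I$ is an open interval, extend analytically across $t=0$ after $I$ is replaced by a subinterval and $t$ by a suitable power $t^q$ [22].

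The following lemma is a variant of the isotropy results for normal cones in [14, Section 8.3].

**Lemma 4.2.** *Let $\Lambda\subset\mathbb R^d\times\mathbb R^d$ be semialgebraic, and suppose that $\langle v,\dot x\rangle=0$ along every semialgebraic $C^1$ curve $(x,v)$ in $\Lambda$. Then the semialgebraic set*

$$W=\{(v,\xi)\mid\xi\ne0,\ \exists x:\ (x,v)\in\Lambda,\ (\xi,0)\in T^P(\Lambda,(x,v))\}$$

*has dimension at most $d$.*

*Proof.* Partition $W$ into semialgebraic analytic manifolds. It suffices to show that the form $\langle\xi,dv\rangle$ vanishes on each of them, since they are then isotropic. Otherwise, there is a semialgebraic analytic curve $(v(s),\xi(s))$ in $W$ with $\langle\xi(s),\dot v(s)\rangle\ne0$ for all $s$.

By semialgebraic choice, there are semialgebraic maps $x(s)$, $r(s,t)\in(0,t)$ and $(x_i(s,t),v_i(s,t))\in\Lambda$, $i=1,2$, such that

$$\|(x_i,v_i)-(x(s),v(s))\|<t,\qquad\Big\|\frac{(x_1-x_2,\ v_1-v_2)}{r}-(\xi(s),0)\Big\|<t.$$

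On a subinterval these maps are bounded. By (P), we may assume that they are analytic across $t=0$, and that $r$ is $t^\nu$ times a nonvanishing analytic function, where $\nu\ge1$. Then $x_1-x_2=O(t^\nu)$ and $v_1-v_2=O(t^{\nu+1})$.

Put $\Delta=\langle v_1,x_1-x_2\rangle$. By hypothesis, $\langle v_i,dx_i\rangle=0$, so that

$$d\Delta=\langle dv_1,x_1-x_2\rangle-\langle v_1-v_2,dx_2\rangle. \tag{19}$$

Thus $\partial_t\Delta=O(t^\nu)$. Since $\Delta(s,0)=0$, the analytic function $\Delta$ is divisible by $t^{\nu+1}$, and so is $\partial_s\Delta$. Now (19) gives $\langle\partial_sv_1,x_1-x_2\rangle=O(t^{\nu+1})$. Dividing by $r$ and letting $t\downarrow0$, we obtain $\langle\dot v(s),\xi(s)\rangle=0$, a contradiction. □

**Theorem 4.3.** *Let $X(u)\equiv X$ be closed and semialgebraic, and let $F_0:\mathbb R^n\to\mathbb R^p$ be $C^2$ and semialgebraic. Then there is a semialgebraic set $\mathcal E\subset\mathbb R^{p\times n}$ of dimension less than $np$ with the following property. Let $M\notin\mathcal E$, let $F$ be any $C^2$ map with $F(x,\hat u)=F_0(x)+Mx$, and let $\hat z=(\hat x,\hat\lambda)\in S(\hat u)$ with $\hat\lambda\ne0$.*

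(i) *Condition* (17) *holds. Consequently, $S$ has the Aubin property at $(\hat u,\hat z)$, and its contingent derivative is given by* (18)*.*

(ii) *Let $S_0(u)\subset S(u)$ be any multifunction with $\hat z\in S_0(\hat u)$. Put $\hat y=F(\hat x,\hat u)$ and*

$$Y(u)=\{(F(x,u),\lambda)\mid(x,\lambda)\in S_0(u),\ \|x-\hat x\|\le\varepsilon\}.$$

*If $\varepsilon>0$ is sufficiently small, then, for every $w\in\mathbb R^m$,*

$$DS_0(\hat u,\hat z)(w)=\big\{(\xi,\mu)\text{ satisfying (18)}\ \big|\ \big(F'(\hat x,\hat u)(\xi,w),\mu\big)\in DY(\hat u,(\hat y,\hat\lambda))(w)\big\}.$$

*Proof.* Take a stratification as in (V). Let $\Lambda$ be the semialgebraic set of all $(x,v)$ such that $x\in X$ and $v$ is normal at $x$ to the stratum through $x$. After a rescaling of time, the flow in (V) satisfies (5) for $g=I_X$. Hence $\operatorname{gph}\partial_\sharp I_X\subset\Lambda$.

A semialgebraic curve lies piecewise in single strata, so $\Lambda$ satisfies the hypothesis of Lemma 4.2. The same is then true, with $d=n+p$, of

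$$\tilde\Lambda=\big\{\big((x,F_0(x)),\ (v+\nabla F_0(x)^T\lambda,-\lambda)\big)\ \big|\ (x,v)\in\Lambda,\ \lambda\in\mathbb R^p\big\}.$$

Let $W$ be the set associated with $\tilde\Lambda$ in that lemma. It is invariant under independent positive scalings of its two components. Therefore

$$W_1=\{((a,-\lambda),(\xi,b))\in W\mid\|\lambda\|=\|\xi\|=1\}$$

has dimension at most $n+p-2$.

Let $\mathcal E$ be the set of matrices $M$ such that $M^T\lambda=-a$ and $M\xi=-b$ for some element of $W_1$. For a fixed element, these matrices form an affine space of dimension $(n-1)(p-1)$ or the empty set. So $\mathcal E$ is semialgebraic, and

$$\dim\mathcal E\le n+p-2+(n-1)(p-1)=np-1.$$

(i) We show that (13), and hence (17), holds even for all pairs of points of $\Lambda$ near $(\hat x,\hat v)$. Otherwise, as in Corollary 3.5, there is a unit vector $\xi$ with

$$(\xi,-A\xi)\in T^P(\Lambda,(\hat x,\hat v))\quad\text{and}\quad\nabla F_0(\hat x)\xi=-M\xi.$$

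Apply the $C^1$ map which defines $\tilde\Lambda$, with $\lambda=\hat\lambda$ fixed, to the corresponding chords. Since $A=\nabla^2\langle\hat\lambda,F_0\rangle(\hat x)$ and $\hat v+\nabla F_0(\hat x)^T\hat\lambda=-M^T\hat\lambda$, we get

$$\big((-M^T\hat\lambda,-\hat\lambda),\ (\xi,-M\xi)\big)\in W.$$

After normalizing $\hat\lambda$, this gives $M\in\mathcal E$, a contradiction. Since (13) implies (16), the remaining assertions follow from Corollary 3.5.

(ii) The inclusion "$\subset$" follows from (2) and the differentiability of $F$. For the converse, we use the comparison argument of [19, Theorem 3.1]. Let $(\xi,\mu)$ belong to the right side. There exist $t_j\downarrow0$, $u_j=\hat u+t_jw+o(t_j)$ and $(x_j,\lambda_j)\in S_0(u_j)$ with $\|x_j-\hat x\|\le\varepsilon$ such that

$$\lambda_j=\hat\lambda+t_j\mu+o(t_j),\qquad F(x_j,u_j)=\hat y+t_jF'(\hat x,\hat u)(\xi,w)+o(t_j).$$

Put $v_j=-f(x_j,\lambda_j,u_j)$ and $\eta=-f'(\hat z,\hat u)(\xi,\mu,w)$. By (18), $(\xi,\eta)\in T(\Lambda,(\hat x,\hat v))$. For semialgebraic sets, the contingent and adjacent cones coincide by curve selection. Hence there are points

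$$(x_j',v_j')=(\hat x,\hat v)+t_j(\xi,\eta)+o(t_j)$$

in $\Lambda$. If $\varepsilon$ is small and $j$ is large, the proof of (i) allows us to apply (17) to $(x_j,v_j)$ and $(x_j',v_j')$ at $(\lambda_j,u_j)$. Both terms on its left side are $o(t_j)$. Thus $x_j=\hat x+t_j\xi+o(t_j)$, and $(\xi,\mu)\in DS_0(\hat u,\hat z)(w)$. □

*Remark 4.1.* In (ii), $S_0(u)$ may be the set of critical pairs with $\lambda\in K^*\setminus\{0\}$ and $x$ efficient, or weakly efficient. The result is then a counterpart of [19, Proposition 4.1] in which the selection is localized and records the weight together with the value. With these changes, no error bound for the efficient set has to be assumed.

*Remark 4.2.* Generic metric regularity of semialgebraic multifunctions is known from theorems of Sard type [9, 13]. What Theorem 4.3 adds is the injectivity estimate (17). In particular, for generic $M$, the objective value and a nonzero weight locally determine the critical point in a Lipschitz way.

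## References

[1] T. Amahroq and L. Thibault, *On proto-differentiability and strict proto-differentiability of multifunctions of feasible points in perturbed optimization problems*, Numer. Funct. Anal. Optim. **16** (1995), 1293–1307.

[2] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[3] N. X. D. Bao and T. H. Cao, *Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints*, arXiv:2606.28965.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] M. Degiovanni and M. Marzocchi, *A critical point theory for nonsmooth functionals*, Ann. Mat. Pura Appl. **167** (1994), 73–100.

[7] A. Dold, *The fixed point transfer of fibre-preserving maps*, Math. Z. **148** (1976), 215–244.

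[8] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[9] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.

[10] A. Filos-Ratsikas, K. A. Hansen, K. Høgh, and A. Hollender, *FIXP-membership via convex optimization: games, cakes, and markets*, Proc. 62nd IEEE Symposium on Foundations of Computer Science (FOCS 2021).

[11] H. Gfrerer and J. V. Outrata, *On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives*, J. Math. Anal. Appl. **508** (2022), 125895.

[12] S. Guillermou and C. Viterbo, *The singular support of sheaves is γ-coisotropic*, arXiv:2203.12977.

[13] A. D. Ioffe, *Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale–Sard theorems*, Proc. Amer. Math. Soc. **136** (2008), 3111–3119.

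[14] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.

[15] A. J. King and R. T. Rockafellar, *Sensitivity analysis for nonsmooth generalized equations*, Math. Programming **55** (1992), 193–212.

[16] B. Kummer, *Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization*, J. Optim. Theory Appl. **70** (1991), 561–582.

[17] Yu. S. Ledyaev and Q. J. Zhu, *Implicit multifunction theorems*, Set-Valued Anal. **7** (1999), 209–238.

[18] A. B. Levy, *Implicit multifunction theorems for the sensitivity analysis of variational conditions*, Math. Programming **74** (1996), 333–350.

[19] S. J. Li and M. H. Li, *Sensitivity analysis for a class of implicit multifunctions with applications*, Bull. Korean Math. Soc. **49** (2012), 249–262.

[20] T. L. Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math. **42** (1998), 347–356.

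[21] B. S. Mordukhovich, *Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions*, Trans. Amer. Math. Soc. **340** (1993), 1–35.

[22] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math. **32** (1984), 555–560.

[23] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[24] R. T. Rockafellar and D. Zagrodny, *A derivative-coderivative inclusion in second-order nonsmooth analysis*, Set-Valued Anal. **5** (1997), 89–105.

[25] T. Tanino, *Sensitivity analysis in multiobjective optimization*, J. Optim. Theory Appl. **56** (1988), 479–499.

[26] J.-L. Verdier, *Stratifications de Whitney et théorème de Bertini–Sard*, Invent. Math. **36** (1976), 295–312.

[27] N. Vichery, *Homological differential calculus*, arXiv:1310.4845.
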